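# Derivative-free optimization with few flat directions: the optimal deterministic evaluation complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many exact function values a deterministic method needs to reach a gradient norm of at most $\epsilon$ when the Hessian has only a bounded number of eigenvalues near zero. Let $f:\mathbb R^n\to\mathbb R$ be bounded below, with $L$-Lipschitz derivatives of orders $1,\dots,p$, where $p\ge2$. Suppose that, wherever the gradient is small, at most $k$ Hessian eigenvalues lie in $(-\gamma,\gamma)$. The flat directions are unknown and may vary with the point. We give a regularized model-based method that, for small $\epsilon$, needs $\mathcal O(\epsilon^{-(p+1)/p}+n\,\epsilon^{-2p/(2p-1)})$ evaluations. The constant depends on $p$, $k$, $L$, $\gamma$ and the initial gap, but not on $n$. For $k,n\ge17$ and $L\ge3\gamma$, we prove a matching lower bound for all deterministic methods. In this range, the complexity for a Lipschitz gradient and Hessian is therefore $\Theta(\epsilon^{-3/2}+n\,\epsilon^{-4/3})$.

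**AMS Subject Classification:** 90C56, 90C60, 90C26, 65K05.

**Keywords:** Derivative-free optimization, cubic regularization, Hessian corank, worst-case complexity, lower bounds.

## 1 Introduction

The problem studied here is

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is smooth, possibly nonconvex, and accessible only through its values. The cost of a method is the number of evaluations it makes before returning a point with $\|\nabla f(x)\|\le\epsilon$.

Custódio, Garmanjani and Raydan [8] proposed a derivative-free regularization method for (1), in which a Schur factorization of the model Hessian splits each subproblem into $n$ scalar ones. Their worst-case complexity (WCC) bounds are $\mathcal O(n^2\epsilon^{-2})$ for fully-linear models and $\mathcal O(n^{19/4}\epsilon^{-3/2})$ for fully-quadratic ones. The better power of $\epsilon$ thus comes with a worse power of $n$, and a hybrid of the two model types did best in their experiments.

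Other bounds for Lipschitz Hessians have the same product form. Up to logarithms and lower-order terms, they are $n^2\epsilon^{-3/2}$ in [5] and $n^{3/2}\epsilon^{-3/2}$ in [10]. The best gradient-based methods use about $n^{1/3}\epsilon^{-3/2}$ gradients [1], or $\epsilon^{-7/4}$ when the gradient is also Lipschitz [13]. Both counts are optimal in suitable regimes [17, 19]. At $n$ values per gradient, they correspond to $n^{4/3}\epsilon^{-3/2}$ and $n\epsilon^{-7/4}$ evaluations. Randomized methods can reduce the dependence on $n$ when most Hessian eigenvalues are *small* [6, 18], whereas deterministic ones still pay a factor $n$ under a trace bound [15].

The factorization in [8] shows which directions are flat and which are stiff, yet all directions are sampled equally often. We ask how often the stiff ones really have to be sampled. We answer this for deterministic methods when the number $k$ of flat directions is fixed, so that most eigenvalues are *large* in absolute value. For Lipschitz derivatives of orders $1,\dots,p$, with $p\ge2$, the evaluation complexity is

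$$\Theta\Big(\epsilon^{-\frac{p+1}{p}}+n\,\epsilon^{-\frac{2p}{2p-1}}\Big).\tag{2}$$

The upper bound holds for every $k$. The lower bound requires $k,n\ge17$ and a Lipschitz constant at least three times the threshold that defines flatness. Corollary 5.1 gives the precise statement.

The first term of (2) is the iteration bound for regularization of order $p$ with exact derivatives [2], and it carries no factor $n$. The dimension multiplies only the rate that normally belongs to order $2p-1$. For instance, if $p=2$ and $n\le\epsilon^{-1/6}$, then $\mathcal O(\epsilon^{-3/2})$ function values suffice in total.

The algorithm follows a low-dimensional polynomial model of the valley floor. Following a valley is the idea of the ravine method [11] and of the Lyapunov–Schmidt reduction; see [9] for a recent use in local convergence theory. The doubling of the order is an instance of the variational principle known in perturbation theory as Wigner's $2n+1$ rule.

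The lower bound combines a resisting oracle [14] with a hidden descending path, as in [12, 16]. The first term of (2) is known to be necessary when the dimension grows polynomially in $1/\epsilon$ [4]. For $p=2$, a different hierarchical construction needs only logarithmic dimension [17]. See [20] for fixed dimension and Lipschitz gradients. Our multiscale choice of the path resembles the strategy in [3]. The main new point of the lower bound is to hide the path in the stiff directions, which produces the second term of (2).

Section 2 defines the function class, and Section 3 collects the building blocks. The algorithm and its WCC analysis are in Section 4. Section 5 proves the lower bound, and Section 6 discusses what remains open.

All vector norms are Euclidean, and derivatives $D^jf$ carry the induced operator norm. The closed ball with center $x$ and radius $r$ is $B(x;r)$.

## 2 Functions with Few Flat Directions

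Fix integers $p\ge2$ and $k\ge0$, and real numbers $L\ge\gamma>0$ and $\Delta>0$.

**Assumption 2.1** *The function $f$ is of class $C^p$, the derivatives $Df,\dots,D^pf$ are $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.*

**Assumption 2.2** *At every $x$ with $\|\nabla f(x)\|\le\gamma$, at most $k$ eigenvalues of $\nabla^2f(x)$ lie in $(-\gamma,\gamma)$.*

Assumption 2.2 is a quantitative way of saying that critical points have corank at most $k$. It allows any number of negative eigenvalues and involves no sparsity. For $k=0$ it is a Morse condition, and for $k\ge n$ it is void.

Let $\mathcal N(n,\epsilon)$ be the least number of evaluations with which some deterministic algorithm returns an $x$ with $\|\nabla f(x)\|\le\epsilon$ for every $f$ satisfying both assumptions. The algorithm knows the parameters, receives exact values, and may compute freely between evaluations.

The letters $c,C$ denote positive constants that depend only on $p,k,L,\gamma$ and may change from line to line. "Small $\epsilon$" means $\epsilon\le\epsilon_0$, where $\epsilon_0$ may also depend on $\Delta$. None of these quantities depends on $n$.

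A *gradient estimate* is a forward-difference approximation. It costs $n+1$ evaluations and has error at most $\sqrt nLh/2$ for stepsize $h$. Any prescribed accuracy is therefore available at the same cost.

## 3 Interpolation and Relaxation

Set $K=\lfloor8kL/\gamma\rfloor$. Let $U\subseteq\mathbb R^n$ be a subspace of dimension $d\le K$, identified with $\mathbb R^d$ through an orthonormal basis. For $0\le j\le p$, the set

$$Y_j=\{\nu/p:\ \nu\in\mathbb N_0^d,\ \nu_1+\dots+\nu_d\le j\}$$

contains the origin, lies in the unit ball, and is poised for interpolation of degree $j$. We need the usual error bounds (see [7]) for vector-valued maps. Their constants do not depend on the dimension of the target space.

**Lemma 3.1** *Let $r>0$.*

*(a) If a polynomial map $P$ of degree at most $j$ satisfies $\|P\|\le\eta$ on $rY_j$, then $\|D^iP\|\le C\eta r^{-i}$ on $B(0;2r)$ for all $i\ge0$.*

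*(b) If a $C^1$ map $G$ has an $M$-Lipschitz $j$-th derivative on $B(0;2r)$ and satisfies $\|G\|\le\eta$ on $rY_j$, then $\|G\|+r\|DG\|\le C(\eta+Mr^{j+1})$ on $B(0;2r)$.*

**Proof** For (a), expand $P(r\,\cdot)$ in the scalar Lagrange basis of $Y_j$. For (b), the Taylor polynomial $P$ of degree $j$ satisfies $\|G-P\|+r\|DG-DP\|\le CMr^{j+1}$. Now apply (a) to $P$. $\square$

Let $\Pi$ be the orthogonal projector onto $U^\perp$. The next procedure either makes $\Pi\nabla f$ small or finds a direction of low curvature orthogonal to $U$. Put $\alpha=\gamma/(4L^2)$ and $\omega=\alpha\gamma/16$.

**Relax$(x,U,\eta)$.** Set $x_0=x$. For $i=0,1,\dots$, let $g_i$ be the projection onto $U^\perp$ of a gradient estimate at $x_i$ with error at most $\omega\eta/4$.

- If $\|g_i\|\le\eta/2$, return $x_i$.
- Otherwise, if $i\ge1$ and $\|g_i\|>(1-\omega)\|g_{i-1}\|$, *fail* and report $z=g_{i-1}/\|g_{i-1}\|$.
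- Otherwise, set $x_{i+1}=x_i-\alpha g_i$.

**Lemma 3.2** *Let Assumption 2.1 hold and put $b=\|\Pi\nabla f(x)\|$. Relax uses at most $C\log(2+b/\eta)$ gradient estimates. Its iterates stay in $(x+U^\perp)\cap B(x;32b/\gamma)$, and $f$ does not increase along them. A returned point satisfies $\|\Pi\nabla f\|\le\eta$. After a failure, $z^\top\nabla^2f(y)z<\gamma/4$ for some $y\in B(x;32b/\gamma)$.*

**Proof** Whenever a step is taken, the error in $g_i$ is at most $\omega\|g_i\|/2$. Since $\alpha L\le1/4$, the step decreases $f$. If any step is taken, then $\|g_0\|\le2b$. The norms $\|g_i\|$ decrease geometrically until the procedure stops. This gives the count and bounds the total movement by $2b\alpha/\omega=32b/\gamma$. The claim about a returned point follows from the stopping test.

Suppose that Relax fails at index $i$, and let $\bar H$ be the mean Hessian on the last step. Then $g_i$ differs from $\Pi(I-\alpha\bar H)g_{i-1}$ by at most $\omega\eta/2\le\omega\|g_{i-1}\|$. If $z^\top\bar Hz\ge\gamma/4$, then

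$$\|(I-\alpha\bar H)z\|^2\le1-\alpha\gamma/2+\alpha^2L^2=1-4\omega\le(1-2\omega)^2 .$$

This gives $\|g_i\|\le(1-\omega)\|g_{i-1}\|$, contradicting the failure. $\square$

Too many directions of low curvature reveal a strict saddle.

**Lemma 3.3** *Let Assumptions 2.1 and 2.2 hold, let $\|\nabla f(\bar x)\|\le\gamma$, and put $H=\nabla^2f(\bar x)$. Given orthonormal $z_1,\dots,z_{K+1}$ with $z_i^\top Hz_i\le\gamma/2$, one can find a point with value at most $f(\bar x)-c$ using at most $C$ gradient estimates and evaluations.*

**Proof** Let $P_-$ and $P_0$ be the spectral projectors of $H$ for $(-\infty,-\gamma]$ and $(-\gamma,\gamma)$. Put $m_i=\|P_-z_i\|^2+\|P_0z_i\|^2$. Then $\gamma/2\ge\gamma(1-m_i)-Lm_i$, so $m_i\ge\gamma/(4L)$. Since $\sum_i\|P_0z_i\|^2\le k<(K+1)\gamma/(8L)$, some $i$ satisfies $\|P_-z_i\|^2\ge\gamma/(8L)$.

The matrix $I-H/L$ is positive semidefinite. Its eigenvalues are at least $1+\gamma/L$ on the range of $P_-$, and at most $1+\gamma/(2L)$ where those of $H$ exceed $-\gamma/2$. For a sufficiently large constant $s$, the vector $(I-H/L)^sz_i$ therefore has norm at least $c$, and its Rayleigh quotient for $H$ is at most $-\gamma/3$.

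A product with $H$ can be approximated arbitrarily well from two gradient estimates. Carrying out this computation for every $i$ gives at most $K+1$ unit vectors, one of which satisfies $z^\top Hz\le-\gamma/4$. Evaluate $f$ at $\bar x\pm hz$ for all of them, with $h=\gamma/(4L)$. The best point decreases $f$ by at least $\gamma h^2/8-Lh^3/6=\gamma h^2/12$. $\square$

## 4 Derivative-free Regularization along a Valley Model

A *valley model* is a polynomial map $\Psi:U\to\mathbb R^n$ of degree at most $p-1$ such that $\Psi(u)-\Psi(0)-u\in U^\perp$ for all $u$. We write

$$F=f\circ\Psi,\qquad G=\Pi\nabla f\circ\Psi .$$

The algorithm decreases $F$, which has at most $K$ variables, and occasionally corrects $\Psi$ to keep $G$ small. These two tasks have different length scales, $\delta$ and $r$. The correction is the following operation.

**Fit$(j)$.** Call Relax$(\Psi(y),U,r^{j+1})$ for each $y\in rY_j$. Then add to $\Psi$ the polynomial of degree $j$ that interpolates the resulting displacements.

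**Algorithm 1**

The parameters $\beta\in(0,\gamma]$ and $\sigma,c_1,c_2>0$ are fixed in the analysis. Set $x=0$ and

$$\xi=c_2\epsilon,\qquad\delta=\xi^{1/p},\qquad r=\xi^{1/(2p-1)}.$$

**Step 1:** Compute a gradient estimate $g$ at $x$ with error at most $\beta/4$. If $\|g\|>\beta/2$, set $x\leftarrow x-g/(2L)$ and repeat this step. Otherwise begin an *epoch*, with $\bar x=x$ and $U=\{0\}$.

**Step 2:** Set $\Psi(u)=x+u$ and perform Fit$(0),\dots,$ Fit$(p-1)$.

**Step 3:** Set $u=0$ and $x=\Psi(0)$. Repeat the following $\lfloor r/\delta\rfloor$ times. Let $m$ be the polynomial of degree $p$ interpolating $F$ on $u+\delta Y_p$, and let $s$ solve

$$\min_{s\in U,\ \|s\|\le\delta}\ m(u+s)+\sigma\|s\|^{p+1}.\tag{3}$$

If $\|s\|<\delta$, go to Step 5. Otherwise *accept* $s$, setting $u\leftarrow u+s$ and $x\leftarrow\Psi(u)$.

**Step 4:** If this step has now been reached $\lceil c_1/r\rceil$ times in the epoch, go to Step 1. Otherwise replace $\Psi$ by $\Psi(u+\cdot)$, perform Fit$(p-1)$, and go to Step 3.

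**Step 5:** Output the point returned by Relax$(\Psi(u+s),U,\xi)$.

**Failure rule:** Whenever Relax fails, abandon the current step and enlarge $U$ by the reported vector. If $\dim U\le K$, go to Step 2. Otherwise apply Lemma 3.3 at $\bar x$, replace $x$ by the resulting point if its value is lower, and go to Step 1.

**Remark 4.1** For $p=2$, the map $\Psi$ is affine, and (3) is a cubic regularization subproblem with a fully-quadratic model in at most $K$ variables. The failure rule finds the flat directions without the $\mathcal O(n^2)$ evaluations that a full model and its Schur factorization would require.

### 4.1 Accuracy of the Valley Model

From now on $\epsilon$ is small, so that $\delta\le r\le1/4$.

**Lemma 4.1** *Let Assumption 2.1 hold and let $c_1$ be a sufficiently small constant. Whenever Step 3 is executed, the derivatives of $\Psi$ of positive order are bounded by $C$ on the unit ball, and*

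$$\|G\|\le Cr^p,\qquad\|DG\|\le Cr^{p-1}\qquad\text{on }B(0;2r).\tag{4}$$

*Each execution of Step 4 uses at most $C$ gradient estimates. These constants do not depend on $\beta,\sigma,c_1,c_2$.*

**Proof** Put $|\Psi|=\max_{i\ge1}\|D^i\Psi(0)\|$. By the chain rule, $G,DG,\dots,D^{p-1}G$ are Lipschitz on the unit ball, with constants depending only on $p$, $L$ and $|\Psi|$. After Fit$(j)$, we have $\|G\|\le r^{j+1}$ on $rY_j$. As long as $|\Psi|$ is bounded, Lemma 3.1(b) then gives

$$\|G\|+r\|DG\|\le Cr^{j+1}\quad\text{on }B(0;2r).\tag{5}$$

In Step 2, Fit$(0)$ changes only the constant term of $\Psi$. For $j\ge1$, estimate (5) for $j-1$ and Lemma 3.2 show that the displacements in Fit$(j)$ are at most $Cr^j$. By Lemma 3.1(a), their interpolant increases $|\Psi|$ by at most a constant. By induction, Step 2 ends with (4) and with $|\Psi|\le C_0$ for a constant $C_0$.

Now take the constants in (5) to be those for $|\Psi|\le C_0+2$. Consider Step 4, assuming (4) and $|\Psi|\le C_0+1$. Since $\|u\|\le r$, recentering changes $|\Psi|$ by at most $Cr$, and the new nodes lie in the ball where (4) holds. Each call to Relax thus starts with residual at most $Cr^p$ and has tolerance $r^p$. It uses at most $C$ gradient estimates and moves by at most $Cr^p$.

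The interpolant has degree at most $p-1$, so it also changes $|\Psi|$ by at most $Cr$. Then (5) restores (4). An epoch contains at most $c_1/r$ such updates, so $|\Psi|\le C_0+1$ persists when $c_1$ is small. $\square$

The next lemma shows why the model can be used over the long distance $r$. Its residual $r^p$ is much larger than $\epsilon$, but it affects stationarity only through the product of the two bounds in (4).

**Lemma 4.2** *Under the hypotheses of Lemma 4.1, the constants $\sigma$ and $c_2$ can be chosen so that every accepted step decreases $f$ by at least $\sigma\xi\delta/2$, and any output has gradient norm at most $\epsilon$.*

**Proof** Since $\Psi$ has degree at most $p-1$ and bounded derivatives, $D^pF$ is $C$-Lipschitz on the unit ball. By Lemma 3.1(b), applied to $F-m$, there is a constant $\sigma$ such that

$$|F-m|+\delta\|\nabla F-\nabla m\|\le\tfrac12\sigma\delta^{p+1}\quad\text{on }B(u;\delta).$$

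If $\|s\|=\delta$, compare $s$ with $0$ in (3) and use $m(u)=F(u)$. This gives $F(u+s)\le F(u)-\sigma\delta^{p+1}/2$, which is the first claim.

If $\|s\|<\delta$, first-order optimality in (3) gives $\|\nabla F(u_*)\|\le(p+2)\sigma\xi$ at $u_*=u+s$. Put $x_*=\Psi(u_*)$ and $J=D\Psi(u_*)$. By (4) and Lemma 3.2, an output has the form $x_*+v$, where

$$v\in U^\perp,\qquad\|v\|\le Cr^p,\qquad\|\Pi\nabla f(x_*+v)\|\le\xi .$$

The Hessian is symmetric and $v=\Pi v$, so $J^\top\nabla^2f(x_*)v=DG(u_*)^\top v$. Therefore

$$\|J^\top\nabla f(x_*+v)\|\le\|\nabla F(u_*)\|+\|DG(u_*)\|\,\|v\|+C\|v\|^2\le C(\xi+r^{2p-1})\le C\xi .$$

The map $J$ is the inclusion of $U$ plus a bounded map into $U^\perp$. Hence the component of $\nabla f(x_*+v)$ in $U$ also has norm at most $C\xi$. It remains to take $c_2$ small. $\square$

### 4.2 Worst-case Complexity

**Theorem 4.1** *Let Assumptions 2.1 and 2.2 hold. With suitable parameters and for small $\epsilon$, Algorithm 1 outputs a point with gradient norm at most $\epsilon$. It uses at most $C\Delta\epsilon^{-2p/(2p-1)}$ gradient estimates and $C\Delta\epsilon^{-(p+1)/p}$ further evaluations.*

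**Proof** We first check that Lemma 3.3 applies when it is invoked. On every entry to Step 2, we have $\|\Pi\nabla f(x)\|\le\beta$. Indeed, this holds at $\bar x$, it holds at the iterates of Step 3 by (4), and it survives any enlargement of $U$. Thus Fit$(0)$ moves by at most $32\beta/\gamma$.

Every other call to Relax starts within $Cr$ of $\Psi(0)$ and moves by at most $Cr$. A pass through Step 3 also moves by at most $Cr$. An epoch enters Step 2 at most $K+1$ times, and Step 3 at most $\lceil c_1/r\rceil+K+1$ times. All points involved therefore lie within $C(\beta+c_1+r)$ of $\bar x$.

Choose $\beta$, $c_1$ and $\epsilon_0$ so that this distance is at most $\gamma/(4L)$. By Lemma 3.2, the vectors reported during an epoch then satisfy $z^\top\nabla^2f(\bar x)z\le\gamma/2$. They are orthonormal by construction, as required.

The value $f(x)$ never increases, because $0\in Y_j$ and Relax is monotone. By Lemma 4.2, at most $2\Delta/(\sigma\xi\delta)$ steps are accepted, and each costs at most $C$ evaluations. Each arrival at Step 4 follows a decrease of at least $\sigma\xi r/4$. Hence Step 4 uses at most $C\Delta/(\xi r)$ gradient estimates in total. These are the two stated bounds.

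It remains to count the other work. Each gradient step in Step 1 decreases $f$ by at least $\beta^2/(32L)$. Each epoch except the last decreases $f$ by at least $c\xi$, either through Lemma 3.3 or through $\lceil c_1/r\rceil$ arrivals at Step 4. There are thus at most $1+C\Delta/\epsilon$ epochs. Each uses at most $C\log(1/\epsilon)$ gradient estimates and evaluations beyond those already counted. For small $\epsilon$, these contributions are of lower order. $\square$

**Corollary 4.1** *For all $n$ and small $\epsilon$,*

$$\mathcal N(n,\epsilon)\le C\Delta\big(\epsilon^{-(p+1)/p}+n\,\epsilon^{-2p/(2p-1)}\big).$$

## 5 A Matching Lower Bound

We first construct a long descending path in $\mathbb R^{17}$ from squares of smooth functions, each placed where few queries have been made. We then generate each square by minimizing over an unknown stiff direction.

### 5.1 A Descending Path that Avoids the Queries

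Consider a game with $N\ge2$ rounds. In round $j$, an opponent presents a nonnegative measure $\mu_j$ on $\mathbb R^{17}$ of mass at most one. We then place finitely many smooth, compactly supported functions $\theta$, called *bumps*.

Given a function $S\ge1$, call a function $g$ *$S$-tame* if

$$|g|\le CS,\qquad\|Dg\|\le C,\qquad\|D^jg\|\le C/S\quad(2\le j\le p+1).$$

By the Leibniz rule, a product of two $S$-tame functions has derivatives of orders $2,\dots,p+1$ bounded by a constant.

**Lemma 5.1** *There are a smooth function $\psi\ge0$ on $\mathbb R^{17}$, with $\psi(0)=1$ and bounded derivatives of each positive order, and a strategy with the following properties.*

*(i) The bumps of round $j$ are supported in a set of $(\mu_1+\dots+\mu_{j-1})$-measure less than one. The support of each bump meets those of at most $C\log N$ bumps placed before it.*

*(ii) Near the support of each bump $\theta$ there is a smooth function $S\ge\max\{1,|\theta|\}$ such that $\theta$ and $S$ are $S$-tame. Among the bumps whose supports contain a given point, all but at most five have $\theta$ and $S$ constant near that point.*

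*(iii) The final function $\phi=\psi-\sum\theta^2$ satisfies $\phi\ge-CN$. Moreover, $\|\nabla\phi\|\ge1/7$ outside a set $Z$ of $(\mu_1+\dots+\mu_N)$-measure less than one.*

**Proof** *Notation.* Write points as $(t,w)$, where $w=(w',w'')\in\mathbb R^8\times\mathbb R^8$, and call $t$ time. Put $[w]=(1+\|w\|^2)^{1/2}$.

Fix a smooth $h$ with $h=0$ on $(-\infty,0]$, $h=1$ on $[1,\infty)$ and $0\le h'\le2$. Put $\chi(s)=h(2-2s)$. Also fix a smooth $\Lambda$, with a smooth square root, such that

$$0\le\Lambda'\le1,\qquad\Lambda(s)=0\ \ (s\le-1),\qquad\Lambda(s)=s\ \ (s\ge1).$$

For example, take $\Lambda'(s)+\Lambda'(-s)=1$, with $\Lambda(s)=e^{-1/(1+s)}$ just to the right of $-1$. Define

$$\psi=t/2-\tau_0+\Lambda(\tau_0),\qquad\tau_0=t-[w].$$

Since $\Lambda(s)\ge s/2$, we have $\psi\ge[w]/2$. Also $\psi(0)=1$.

For a large absolute integer $N_0$, define

$$N_{i+1}=N_i\lceil N_i^{1/5}\rceil,\qquad\rho_i=N_i^{1/2},\qquad R_i=N_i^{2/3},\qquad\ell_i=4R_{i+1}.$$

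Note that $\ell_{i+1}\le12N_i^{24/25}$. We may assume $\max\{R_{i-1},\rho_i\}\le R_i/100$ for $i\ge1$.

*Moves.* We construct a curve $y(t)\in\mathbb R^{16}$ forward in time, and put $\tau=t-[w-y(t)]$. Every bump has the form $\theta=\zeta\sqrt A$, with a cutoff $\zeta$ and an amplitude $A$. The active bump is a *tube*, whose cutoff is $\chi(\|w-y(t)\|/\rho(t))$.

A move at level $i$ lasts for time $\ell_i$. If it starts at $t_1$, write $H(t)=h((t-t_1)/\ell_i)$. The moves are as follows.

- To *wait*, leave $y$ and $\rho$ unchanged.
- To *travel*, interpolate $y''$ to its target with weight $H$. Then do the same for $y'$ in a second move.
- To *widen*, interpolate $\rho$ to its target with weight $H$.
- To *fade out*, multiply a cutoff by $\cos(\pi H/2)$. To *fade in*, multiply it by $\sin(\pi H/2)$.

*Construction.* The procedure Build$(i)$ starts at a time $a$, with the curve at a point $o$. Its *arena* is the cylinder $\{\|w-o\|\le R_{i+1}\}$. The *cross* of radius $\rho$ at a point $\hat y$ is the part of the arena where $\|w'-\hat y'\|\le\rho$ or $\|w''-\hat y''\|\le\rho$.

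Call $\hat y$ *$\rho$-clear* if this cross has measure at most $\eta_i=C_*N_i^{-1/15}$ under the sum of all measures presented so far. Here $C_*$ is an absolute constant, and $N_0$ is taken so large that $\sum_i\eta_i<1/3$.

Build$(i)$ first starts a new tube, with radius $\rho_i$ and amplitude $\Lambda(\tau-a)$, and waits.

If $i=0$, it then *pauses*: the tube fades out and the round ends. The next round begins with a new bump, which is the same tube faded in over the same time interval. The procedure then returns.

If $i\ge1$, it instead repeats the following $N_i/N_{i-1}$ times.

- **(a)** Pick an $R_i$-clear point $\hat o$ whose two halves are within $R_{i+1}/8$ of those of $o$. Travel there and widen to $R_i$.
- **(b)** Let $b$ be the current time. The tube's bump now continues as a *room*, with fixed cutoff $\chi(\|w-\hat o\|/R_i)$ and amplitude $\Lambda(\tau-a)-\Lambda(\tau-b)$. Call Build$(i-1)$.
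- **(c)** Pick a $\rho_i$-clear point whose two halves are within $R_i/8$ of those of $\hat o$. Travel there with the tube left by the call, and widen to $\rho_i$.
- **(d)** In one move, fade the room out while giving the tube the amplitude $\Lambda(\tau-b)+(b-a)\sin^2(\pi H/2)$.

Build$(i)$ contains $N_i/N_0$ pauses. Let $I$ be the least index with $N_I\ge N_0N$. We run Build$(I)$ from $a=0$ and $o=0$, and stop after the fade-out of the $N$-th pause. The curve is constant before the start and after the stop.

*The construction is well defined.* The arena of Build$(i)$ initially has measure at most one, so its measure stays below $N_i$ during the call. In both (a) and (c), the available radius divided by the radius of the cross is at least $N_i^{2/15}/8$. For each half of the new point there are therefore at least an absolute multiple of $N_i^{16/15}$ disjoint candidate balls in $\mathbb R^8$. Choosing the lightest for each half gives a clear point.

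By induction, everything built in a call of Build$(i)$ stays within $R_{i+1}/4$ of $o$. So does the tube during its parent's steps (c) and (d). In particular, all of this lies where the spatial cutoff of the parent's room equals one.

After the initial wait, $\tau-a\ge1$ throughout the arena. Applied to the call in (b), this shows that the room's amplitude equals $b-a$ before the curve moves again. All durations are fixed, so the entire room, including its fade-out, is determined when it is placed. It also follows that (d) ends with the tube amplitude $\Lambda(\tau-a)$. Finally, $\Lambda(\tau-b)=0$ for $t\le b$. Thus all pieces join smoothly.

The duration $T_i$ of Build$(i)$ satisfies $T_0=2\ell_0\le16N_0^{4/5}$ and

$$T_i=\ell_i+\frac{N_i}{N_{i-1}}(T_{i-1}+7\ell_i),\qquad\text{so}\qquad\frac{T_i}{N_i}\le\frac{T_{i-1}}{N_{i-1}}+96N_{i-1}^{-1/25}.$$

For large $N_0$, we conclude that

$$T_i\le N_i/2,\qquad\ell_{i+1}\le N_i/8.\tag{6}$$

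*Proof of (i).* A round $j\ge2$ begins in the arena of a call of Build$(0)$. This arena lies in a cross that was clear in round $j-1$. The round performs (c) and (d) at levels $1,\dots,i$ for some $i$, and then (a) at level $i$. Everything after that lies in the cross of the point $\hat o$ just picked.

The first journey stays in the initial arena. In each later journey of this sequence, the first move stays in the cross of the departure point, and the second stays in the cross of the destination. Widening and step (d) also stay in the destination's cross. The union of these sets has earlier measure at most $3\sum_i\eta_i<1$.

A new bump can meet only bumps of the same round, rooms open at the start of that round, and the tube faded out in the last pause. There are at most $2I+2\le C\log N$ of these.

*Proof of (ii).* Take $S=\sqrt{1+A}$. By (6), each amplitude is at most the square of the corresponding radius. Indeed, the tube in (c) has $A\le T_{i-1}+3\ell_i\le\rho_{i-1}^2$, and in the other cases $A\le T_i\le\rho_i^2$.

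The speeds of $y$ and $\rho$ are at most one. During a move at level $i$, their $j$-th derivatives are at most $C\ell_i^{1-j}$, and $\ell_i\ge\rho$. It follows that $\|D^j\zeta\|\le CS^{-j}$, and that the derivatives of $\tau$ of positive order are bounded.

Consequently, $\|DA\|\le CS$ and $\|D^jA\|\le C$ for $j\ge2$. In (d), this uses $b-a\le\ell_i^2$ and $(b-a)\sin^2(\pi H/2)\le A$. Repeated differentiation of $S^2=1+A$ now shows that $S$ is $S$-tame. The same argument applies to $\sqrt A$ where $A\ge1$. Where $A<1$, we have $\sqrt A=\sqrt{\Lambda(\tau-a)}$, which has bounded derivatives, and $S\le\sqrt2$. The Leibniz rule then shows that $\theta$ is $S$-tame.

At most two tubes are present at any time. A room has $\theta$ and $S$ locally constant except on its wall $R_i/2\le\|w-\hat o\|\le R_i$, during the initial wait of the call inside it, and during its fade-out. Walls of simultaneously open rooms are disjoint, and each time belongs to at most two moves. This leaves at most five exceptions.

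*Proof of (iii).* The stop occurs within the first $\lceil N_0N/N_{I-1}\rceil$ repetitions of Build$(I)$. By (6), it occurs at a time of at most $CN$. The amplitude of each room is at most its $b-a$, and these bounds telescope with the bound for the tube. Hence $\sum\theta^2\le CN$ and $\phi\ge-CN$.

Let $Z$ be the arena of the last call of Build$(0)$. It has measure at most $\eta_1<1$. On the outermost arena we have

$$\psi=t/2-(\tau-\Lambda(\tau)),\tag{7}$$

because either $y(t)=0$ or both $\tau$ and $\tau_0$ are at least one.

First suppose that $\|w-y(t)\|<2$. From the last pause onward, such points belong to $Z$. Before that pause, all spatial cutoffs equal one there, and the squares of the bumps add up to $\Lambda(\tau)$. Hence $\phi=t/2-\tau$. Its derivative along $(1,\dot y)$ is $-1/2$, so $\|\nabla\phi\|>1/7$.

Next suppose that $\|w-y(t)\|\ge2$, with the point in the interior of the outermost arena. Put $e=(w-y)/\|w-y\|$, and let $V$ denote differentiation along $(1,3e)$. Then

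$$V\tau=1-(3-e^\top\dot y)\frac{\|w-y\|}{[w-y]}\le0 .$$

On the wall of a tube, $V(\|w-y\|/\rho)\ge(3-1-1)/\rho>0$. On the wall of a room, $e^\top(w-\hat o)\ge0$, since $\|y-\hat o\|\le R_i/4$. Thus $V$ is nonpositive on every spatial cutoff. Each amplitude is nondecreasing in $\tau$ on its support, so the dependence on $\tau$ also contributes nonpositively to $V(\sum\theta^2)$.

It remains to consider the factors involving $H$ in fades and in (d). In a pause, their contributions cancel. In (d), their combined contribution is nonpositive, because the tube's spatial cutoff is at most the room's. Fade-outs left without a partner by the stop also contribute nonpositively. Hence $V(\sum\theta^2)\le0$.

By (7), $V\psi\ge1/2$. Therefore $\|\nabla\phi\|\ge1/(2\sqrt{10})>1/7$. At all remaining points $\phi=\psi$ locally, and the same computation applies with $y=0$. $\square$

### 5.2 Hiding the Path in the Stiff Directions

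**Theorem 5.1** *Let $k\ge17$ and $L\ge3\gamma$. For all $n\ge17$ and small $\epsilon$,*

$$\mathcal N(n,\epsilon)\ge c\Delta\big(\epsilon^{-(p+1)/p}+n\,\epsilon^{-2p/(2p-1)}\big).$$

**Proof** Write $x=(u,v)\in\mathbb R^{17}\times\mathbb R^{n-17}$. Both hard functions have the form $\gamma\|v\|^2+E(u,v)$, where

$$\|D^jE\|\le\gamma\qquad(2\le j\le p+1).\tag{8}$$

Such a function has the smoothness required by Assumption 2.1. It also satisfies $\nabla^2_{vv}f\succeq\gamma I$. At most 17 Hessian eigenvalues are then below $\gamma$, so Assumption 2.2 holds. Below, $\kappa\in(0,\gamma]$ is a small constant.

*The first term.* Define $\delta$ by $\kappa\delta^p=8\epsilon$, and put

$$f(u,v)=\gamma\|v\|^2+\kappa\delta^{p+1}\phi(u/\delta).$$

By Lemma 5.1(ii), the derivatives of $\phi$ of orders $2,\dots,p+1$ are bounded by $C$. Thus (8) holds for small $\kappa$ and $\delta\le1$. The initial gap is at most $C\epsilon\delta N$, which is at most $\Delta$ for $N=\lfloor c\Delta/(\epsilon\delta)\rfloor$.

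Consider an algorithm that makes $N-1$ queries, and regard its output as query $N$. For the $j$-th query $(u,v)$, let $\mu_j$ be the unit mass at $u/\delta$. Play round $j$, and then answer using the bumps placed so far.

By Lemma 5.1(i), no later support contains $u/\delta$. All answers therefore agree with the final $f$. By Lemma 5.1(iii), the output satisfies $u/\delta\notin Z$, so its gradient norm is at least $8\epsilon/7$. This proves $\mathcal N(n,\epsilon)\ge c\Delta\epsilon^{-(p+1)/p}$.

*The second term.* We may assume that

$$n\ge\epsilon^{-(1/p-1/(2p-1))},\tag{9}$$

since otherwise the first term dominates. Fix a smooth, compactly supported $q$ with $q(s)=s$ on $[-1,1]$. To each bump $\theta_l$, with its function $S_l$, we will assign a unit vector $z_l\in\mathbb R^{n-17}$. Bumps with intersecting supports will receive orthogonal vectors. Define $r$ by $\kappa^2r^{2p-1}/(4\gamma)=16\epsilon$, and put

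$$g(u,v)=\sum_l\theta_l(u)\,S_l(u)\,q\!\left(\frac{z_l^\top v}{S_l(u)}\right),$$

$$f(u,v)=\gamma\|v\|^2-\kappa r^{p+1}g(u/r,v/r)+\frac{\kappa^2r^{2p}}{4\gamma}\,\psi(u/r).\tag{10}$$

We first verify (8). The $j$-th derivative of $(S,s)\mapsto Sq(s/S)$ is at most $CS^{1-j}$. By the chain rule, $S_lq(z_l^\top v/S_l)$ is $S_l$-tame. Each summand of $g$ thus has bounded derivatives of orders $2,\dots,p+1$.

Near a given point, all but five of the nonzero summands have constant $\theta_l$ and $S_l$. The $j$-th derivative of their sum is $\sum_lb_lz_l^{\otimes j}$, with $|b_l|\le C$ and orthonormal $z_l$. For $j\ge2$, its norm is at most $C$. Hence (8) holds for small $\kappa$ and $r\le1$.

For fixed $u$, the function (10) is $\gamma$-strongly convex in $v$. Consider the point

$$v^*(u)=\frac{\kappa r^p}{2\gamma}\sum_l\theta_l(u/r)\,z_l .$$

There, every relevant argument of $q$ has absolute value at most $\kappa/(2\gamma)\le1/2$. So $q$ acts as the identity, and $\nabla_vf(u,v^*(u))=0$. By orthogonality,

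$$\min_vf(u,v)=\frac{\kappa^2r^{2p}}{4\gamma}\Big(\psi-\sum_l\theta_l^2\Big)(u/r)=16\epsilon r\,\phi(u/r).\tag{11}$$

Also $f(0)=16\epsilon r$. The initial gap is therefore at most $\Delta$ for $N=\lfloor c\Delta/(\epsilon r)\rfloor$.

Suppose that $\|\nabla f(u,v)\|\le\epsilon$. Strong convexity gives $\|v-v^*(u)\|\le\epsilon/\gamma$, and (8) then gives $\|\nabla_uf(u,v^*(u))\|\le2\epsilon$. By (11), $\|\nabla\phi(u/r)\|\le1/8$. Thus every acceptable output satisfies $u/r\in Z$.

Now let $M=\lfloor n/4\rfloor$, and consider an algorithm that makes $N-1$ consecutive batches of $M$ adaptive queries. Answer batch $j$ by (10), using the bumps of rounds before $j$. Let $\mu_j$ put mass $1/M$ at $u/r$ for each query $(u,v)$ of this batch, and then play round $j$.

By Lemma 5.1(i), the support of a new bump contains $u/r$ for fewer than $2M$ of the answered queries. Choose its vector $z_l$ orthogonal to the $v$-components of those queries. Choose it also orthogonal to the vectors of the earlier bumps whose supports it meets. This is possible, because (9) implies $2M+C\log N<n-17$ for small $\epsilon$.

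Since $q(0)=0$, the new summand vanishes at every answered query. All answers therefore agree with the final $f$.

In round $N$, present the unit mass at $u/r$ for the algorithm's output $(u,v)$, and choose the last vectors in the same way. By Lemma 5.1(iii), $u/r\notin Z$, so the algorithm fails. Hence

$$\mathcal N(n,\epsilon)>(N-1)M\ge c\Delta\,n\,\epsilon^{-2p/(2p-1)}.$$

The larger of the two lower bounds is at least half their sum. $\square$

Together with Corollary 4.1, this determines the complexity.

**Corollary 5.1** *Fix $p\ge2$, $k\ge17$, $L\ge3\gamma>0$ and $\Delta>0$. There are $c,C,\epsilon_0>0$ such that, for all $n\ge17$ and $0<\epsilon\le\epsilon_0$, the deterministic evaluation complexity under Assumptions 2.1 and 2.2 satisfies*

$$c\ \le\ \frac{\mathcal N(n,\epsilon)}{\Delta\big(\epsilon^{-(p+1)/p}+n\,\epsilon^{-2p/(2p-1)}\big)}\ \le\ C .$$

## 6 Conclusions and Final Remarks

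With a bounded number of flat directions, a derivative-free method need not choose between the low sampling cost of linear models and the fast rate of quadratic ones. For $p=2$, Algorithm 1 rebuilds a small quadratic model after each step of length about $\epsilon^{1/2}$. It samples all $n$ directions only once per distance of about $\epsilon^{1/3}$. In the range covered by Theorem 5.1, neither of the resulting costs can be reduced by more than a constant factor.

The result has several limits. The analysis assumes exact function values, and we have not tested the algorithm numerically. We have not optimized the dependence of the constants on $k$ and $L/\gamma$, so we claim no improvement when $k$ is comparable to $n$. The threshold 17 comes from the construction, and the optimal rates for smaller $k$ are not determined here. The hard path has length of order $1/\epsilon$, so the lower bound does not cover a fixed bounded domain.Finally, the lower bound is deterministic. The quantity hidden in (11) is a squared norm, which random sampling can estimate without finding the underlying vector. Whether randomization improves the second term of (2) is left open.
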